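# Randomized Coordinate Descent on Linear Models Is Stable Only for Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized coordinate descent (RCD) owes its efficiency to step sizes of order $1/\widetilde L$, where $\widetilde L$ is the coordinate-wise smoothness constant. Wang, Wu and Lei (2021) stated stability bounds of order $1/n$ for such step sizes and general smooth convex losses, where $n$ is the sample size. We determine for which linear models bounds of this kind hold. For least squares, their $\ell_1$ bound holds after multiplication by an explicit factor, which is optimal. For every other smooth convex loss that is piecewise $C^2$, stability fails at every fixed multiple of $1/\widetilde L$, however small. In dimension $\mathrm{polylog}(n)$, replacing one example can move the iterate by $1/\mathrm{polylog}(n)$ within $\mathrm{polylog}(n)$ steps. This applies to the logistic and Huber losses, and to losses whose second derivative is arbitrarily close to a constant.

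## 1 Introduction

Randomized coordinate descent (RCD) changes one random coordinate per iteration. Its step size $\eta$ is therefore limited by the curvature $\widetilde L$ along the axes, and not by the global smoothness constant $L$ (Nesterov, 2012). In dimension $d$ the ratio $L/\widetilde L$ can be as large as $d$, which gives RCD its advantage over gradient descent. Linear models are the standard application, since their partial derivatives are cheap and $\widetilde L$ is determined by the column norms of the data.

Wang, Wu and Lei (2021) opened the study of the algorithmic stability of RCD. Their Theorem 2(a) asserts that, for convex objectives and $\eta\le 2/\widetilde L$, replacing one of $n$ examples changes the output of $T$ steps by at most
$$\frac{2G_1\eta T}{nd}\tag{1}$$
on average, where $G_1$ bounds the $\ell_1$ norm of the gradients. The proof relies on their Lemma A.1, which says that a coordinate step is nonexpansive. That lemma is incorrect: for $(w_1+w_2)^2/2$, updating the first coordinate fixes $(0,0)$ and sends $(0,1)$ to $(-\eta,1)$. Wu, Hu and Lei (2025) later obtained stability by a different argument, but only for $\eta\le1/L$.

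This does not decide whether (1) holds for linear models, and there are reasons to expect that it does. The experiments of Wang et al., all on least squares, show stable behavior. Moreover, if the scalar loss satisfies $0.99\le\phi''\le1$, then all Hessians of the empirical risk are within one percent of a single matrix.

In this paper we show that least squares is the only stable case. For a quadratic loss, (1) holds up to the factor $(1-\eta\widetilde L/2)^{-1/2}$, which cannot be reduced. For any other loss and any fixed value of $\eta\widetilde L$, we construct neighboring datasets on which two runs separate exponentially fast in the number of epochs. Thus (1) cannot be repaired by shrinking the step size by a constant, nor by inserting polynomial factors in $d$, $T$ and the magnitude of the data. We also show that the excess risk bound which Wang et al. derived from (1) survives for Lipschitz linear models, by an argument that does not use stability.

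## 2 Related Work

### 2.1 Randomized Coordinate Descent

Convergence rates at coordinate-wise step sizes were established by Leventhal and Lewis (2010) for least squares, by Nesterov (2012) for smooth convex functions, and by Richtárik and Takáč (2014) for composite problems. Our upper bound applies Nesterov's potential to the difference of two runs. For the related random-direction methods, Song et al. (2026) characterize mean-square stability under a fixed Hessian through the spectral radius of a second-moment operator. We use an operator of this type with a periodic Hessian.

### 2.2 Stability and Generalization

The stability notions used here come from Bousquet and Elisseeff (2002), Hardt et al. (2016) and Lei and Ying (2020). The closest results on RCD are the upper bounds of Wang et al. (2021) and Wu et al. (2025), the latter stated for pairwise learning.

Exponential instability on smooth convex objectives is known for Nesterov's accelerated method (Attia and Koren, 2021) and for mirror descent (Vansover-Hager et al., 2026). From these papers we borrow the idea of scheduling the Hessian along the trajectory, and from the second the use of a clock variable. Both design the objective freely. In our setting the loss is prescribed, only the data may be chosen, and the instability comes from the sampling noise.

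Our amplification lemma uses classical Riesz products. It is a finite-dimensional relative of the failure of maximal regularity for parabolic equations with time-dependent coefficients (Fackler, 2017; Bechtel et al., 2024). Our generalization bound follows Amir et al. (2022), who analyzed gradient descent on linear models through uniform convergence.

## 3 Problem Formulation

For an example $z=(x,y)\in\mathbb R^d\times\mathbb R$, we consider the loss
$$f(\mathbf w;z)=\phi(\langle\mathbf w,x\rangle-y).$$
A dataset $S=\{z_1,\dots,z_n\}$ has empirical risk $F_S(\mathbf w)=\frac1n\sum_i f(\mathbf w;z_i)$. A distribution $\mu$ has population risk $F(\mathbf w)=\mathbb E_{z\sim\mu}f(\mathbf w;z)$. RCD starts at $\mathbf w_1=0$ and performs
$$\mathbf w_{t+1}=\mathbf w_t-\eta\nabla_{i_t}F_S(\mathbf w_t)\mathbf e_{i_t},$$
where the $i_t$ are independent and uniform on $[d]=\{1,\dots,d\}$.

**Notations.** We write $\mathbb E_A$ for the expectation over the coordinates $i_t$, and $\|\cdot\|$ for the Euclidean or operator norm. Datasets are *neighboring* if they differ in one example. Runs on different datasets always use the same coordinates.

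**Assumption 1.** The function $\phi$ is nonnegative and convex, $\phi'$ is $1$-Lipschitz, and $\phi''$ exists and is continuous outside a finite set.

We call $\phi$ *quadratic* if it is a polynomial of degree at most two. The next assumption is needed for only one part of our lower bound. It holds for the logistic, Huber and log-cosh losses.

**Assumption 2.** There are constants $\sigma_\pm$ such that $\phi'(r)=\sigma_\pm+O(1/|r|)$ as $r\to\pm\infty$.

**Definition 1.** A dataset is *normalized* if $\frac1n\sum_i x_{i,j}^2\le1$ for every coordinate $j$.

Under Assumption 1, the empirical risk of a normalized dataset is coordinate-wise smooth with $\widetilde L=1$. The step sizes of interest are therefore $\eta\in(0,2)$.

**Definition 2.** Let $S\sim\mu^n$, and let $\mathbf w_t^{(i)}$ be the iterates obtained when $z_i$ is replaced by an independent draw from $\mu$. The *$\ell_1$ on-average argument stability* at time $T$ is $\frac1n\sum_i\mathbb E\|\mathbf w_T-\mathbf w_T^{(i)}\|$.

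## 4 Stability of RCD

**Quadratic case.** We begin with the positive result, which is proved in Appendix B.

**Theorem 1.** *Let $\phi$ be quadratic and satisfy Assumption 1. Let $\eta\in(0,2)$ and $\Gamma=(1-\eta/2)^{-1/2}$. Let $\widetilde S$ be a normalized dataset obtained from $S$ by replacing $z_i$ with $z_i'$. The corresponding iterates satisfy*
$$\mathbb E_A\|\mathbf w_{T+1}-\widetilde{\mathbf w}_{T+1}\|\le\frac{\Gamma\eta}{nd}\sum_{t=1}^T\mathbb E_A\|\nabla f(\mathbf w_t;z_i)-\nabla f(\mathbf w_t;z_i')\|_1 .$$
*For $\phi(r)=r^2/2$ and each $\eta$, the factor $\Gamma$ is the smallest possible.*

**Remark 1.** If the gradients along the run have $\ell_1$ norm at most $G_1$, the right side is at most $\Gamma$ times (1). Such a bound is automatic in the following sense. On a normalized dataset, each step lowers $F_S$ by at least $(1/\eta-1/2)\|\mathbf w_{t+1}-\mathbf w_t\|^2$. Hence, for any $\phi$ satisfying Assumption 1,
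$$\|\mathbf w_t\|_1^2\le 2\eta tF_S(0)/(2-\eta).\tag{2}$$

**Non-quadratic case.** The following theorem is our main result. Section 6 contains the proof.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $\phi$ be non-quadratic and satisfy Assumption 1. Let $\eta\in(0,2)$, $n\ge n_0(\phi,\eta)$ and $B=(\log n)^{c_0}$. Then there are $d\le B$ and a finite set of examples $\mathcal Z\subset[-B,B]^{d+1}$ for which the following hold.*

*(a) There are neighboring normalized datasets $S,\widetilde S\in\mathcal Z^n$ such that $\max_{t\le B}\|\mathbf w_t-\widetilde{\mathbf w}_t\|\ge1/B$ with probability at least $1/2$. Moreover, for some fixed $T\le B$,*
$$\mathbb E_A\|\mathbf w_T-\widetilde{\mathbf w}_T\|\ge\frac1B,\qquad \max_{z\in\mathcal Z}\mathbb E_A\big[f(\widetilde{\mathbf w}_T;z)-f(\mathbf w_T;z)\big]\ge\frac1B .$$

*(b) There are a distribution $\mu$ on $\mathcal Z$ and $T\le B$ such that $S\sim\mu^n$ is normalized with probability at least $1-e^{-n^{1/4}}$, and*
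$$\frac1n\sum_{i=1}^n\mathbb E\|\mathbf w_T-\mathbf w_T^{(i)}\|\ge\frac1{B\sqrt n}.$$

*(c) If Assumption 2 also holds, then $\|x\|_\infty\le1$ on $\mathcal Z$, so every dataset is normalized.*

Theorems 1 and 2, together with (2), give a characterization.

**Corollary 3.** *Let Assumption 1 hold and fix $\eta\in(0,2)$. The following are equivalent.*

*(a) The loss $\phi$ is quadratic.*

*(b) For neighboring normalized datasets, $\mathbb E_A\|\mathbf w_T-\widetilde{\mathbf w}_T\|\le\mathrm{polylog}(n)/n$ whenever $d$, $T$ and the absolute values of the data entries are at most $\mathrm{polylog}(n)$.*

**Remark 2.** In the setting of Theorem 2(c), all hypotheses of Theorems 2 and 5 of Wang et al. (2021) hold, with $\widetilde L=1$ and all other parameters polylogarithmic. Those theorems would give on-average and uniform stability $\mathrm{polylog}(n)/n$, so they are false as stated. The second inequality in part (a) depends only on the laws of the two outputs, so a different coupling of the runs would not help. By (2), part (a) is optimal up to polylogarithmic factors.

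**Remark 3.** Theorem 2 transfers to margin losses $\phi(y\langle\mathbf w,x\rangle)$, including logistic regression, if a nonzero initial point is allowed. Our construction leaves one coordinate unused. Give it the feature $-\varsigma y$ and the initial value $1/\varsigma$, and set every label to $1$. For fixed $n$ and $T$, the residuals and the differences between runs converge to those of Theorem 2 as $\varsigma\to0$.

## 5 Generalization of RCD

Theorem 2 does not say that RCD overfits. The next result, proved in Appendix C, recovers Theorem 7 of Wang et al. (2021) up to constants for Lipschitz linear models and $\eta\le1/\widetilde L$.

**Theorem 4.** *Let Assumption 1 hold and $\eta\le1$. Suppose that $\|x\|_\infty\le1$ and $\|x\|\sup|\phi'|\le G_2$ almost surely. If $\mathbf w^*$ minimizes $F$, then*
$$\mathbb E[F(\mathbf w_T)]-F(\mathbf w^*)\le\frac{8G_2^2\eta T}{nd}+\frac{d\big(\|\mathbf w^*\|^2+2\eta F(0)\big)}{\eta T}.$$

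**Remark 4.** The choice $T\asymp d\sqrt n$ gives the rate $O(1/\sqrt n)$. For the Huber loss, for example, early stopping attains this rate although RCD has no useful uniform stability.

## 6 Proof of Theorem 2

RCD is a gradient step plus noise whose size is proportional to the gradient. We first find a periodic schedule of curvatures under which this noise outweighs the contraction of the gradient step. We then add examples that make RCD itself move the residuals through that schedule.

### 6.1 Two Ingredients

A *system* consists of finitely many weights $\pi_j>0$, vectors $\mathbf b_j\in\mathbb R^m$, and nonnegative step functions $D_j(s)$ with a common period. Its matrix is
$$H(s)=\sum_j\pi_jD_j(s)\mathbf b_j\mathbf b_j^\top .$$
A *switching time* is a time at which some $D_j$ jumps. The next two lemmas are proved in Appendix A.

**Lemma 5 (Unstable system).** *Let $0\le\alpha_0<\alpha_1$ and $\nu>0$. There is a system, indexed by $[M]$, with the following properties.*

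*(a) $\sum_j\pi_j=1$, $\|\mathbf b_j\|_1\le1$ and $D_j(s)\in\{\alpha_0,\alpha_1\}$.*

*(b) $\mathbf b_1=\mathbf e_1$, $D_1\equiv\alpha_1$, and $\mathbf b_j\perp\mathbf e_1$ for $j\ge2$.*

*(c) There are $\gamma>0$ and a periodic Lipschitz function $P(s)\succ0$ such that, between switching times,*
$$\dot P-HP-PH+\nu\,\mathrm{tr}(P)H^2=\gamma P.\tag{3}$$

The second lemma is a quantitative form of universal approximation (compare Leshno et al., 1993). Throughout, an exponent written as $O(1)$ is an absolute constant.

**Lemma 6 (Prescribed forces).** *Let $\phi$ be as in Theorem 2 and let $g$ be a trigonometric polynomial. For all large $R$ there is a function*
$$\Psi(s,q)=\sum_lW_l\,\phi(a_ls+a_l'q-y_l),\qquad W_l>0,$$
*such that $|\partial_q\Psi(s,q)+g(s)|\le1/R$ for $|s|,|q|\le R$. The number of terms and the absolute values of all parameters are at most $R^{O(1)}$. Under Assumption 2 one can also require $\sum_lW_l\le R^{-2}$.*

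### 6.2 The Examples

Since $\phi$ is not quadratic, it is $C^2$ near two points $r_0,r_1$ with $\alpha_0:=\phi''(r_0)<\alpha_1:=\phi''(r_1)$. Moving $r_1$ slightly, we may assume $\phi'(r_1)\ne0$. Apply Lemma 5 with $\nu=\eta/4<1/2$.

Let $\delta>0$ be a small constant and $J$ a large integer, both to be fixed in Lemma 7. The letter $C$ denotes constants that depend only on $\phi$ and $\eta$. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ may also depend on $\delta$ and $J$.

Call $s$ *regular* if its distance from every switching time exceeds $\delta$. Choose $\rho\in(0,1)$ such that $|\phi''-\alpha_i|\le\delta$ on $[r_i-3\rho,r_i+3\rho]$ for $i=0,1$. For $j\ge2$, the Weierstrass theorem gives a trigonometric polynomial $o_j^*$ such that
$$|o_j^*(s)-r_i|\le\rho\quad\text{whenever $s$ is regular and }D_j(s)=\alpha_i.$$

Put $K=\log^2n$. For $j\ge2$, let $\Psi_j$ be given by Lemma 6 with $g=(o_j^*)'$ and $R=R_j:=K^4$. Choose $R_1$ with $K^4\le R_1\le K^{O(1)}$ such that
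$$\Big|\partial_{q_1}\sum_{j\ge2}R_j\Psi_j(q_1,q_j)\Big|\le R_1K^{-4}\quad\text{for }\|\mathbf q\|_\infty\le K^4.$$
Let $\Psi_1$ be given by Lemma 6 with $g\equiv1$ and $R=R_1$.

The dimension is $d=2^{mJ}+MN+1$, where $N$ is chosen below. There is one coordinate $w_{\mathbf a}$ for each $\mathbf a\in\{\pm1\}^{mJ}$, there are $M$ blocks of $N$ coordinates, and one coordinate is unused. Define
$$\mathbf v=(\mathbf v^1,\dots,\mathbf v^J)=\sum_{\mathbf a}w_{\mathbf a}\mathbf a\in(\mathbb R^m)^J,\qquad q_j=\sqrt{\frac{2^{mJ}}{JNR_j}}\sum_{i\in\text{block }j}w_i .$$
The variable $q_1$ will be a clock. Set $o_1=r_1$ and $o_j=o_j^*(0)+q_j$ for $j\ge2$, and let
$$U(\mathbf w)=R_1\Psi_1(0,q_1)+\sum_{j\ge2}R_j\Psi_j(q_1,q_j)+\sum_{j\in[M]}\sum_{k\in[J]}\sum_\pm\frac{\pi_j}{2J}\,\phi\big(o_j\pm\langle\mathbf b_j,\mathbf v^k\rangle\big).$$
After relabeling, $U=\sum_lW_lf(\cdot\,;z_l)$ for $K^{O(1)}$ examples $z_l$. We name the examples in the last sum $(j,k,\pm)$.

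The total weight $W=\sum_lW_l$ does not depend on $N$ and lies between $1$ and $K^{O(1)}$. Under Assumption 2 we have $W\le1+MK^{-4}\le4$. Choose $N$ with $K^8\le N\le K^{O(1)}$ so large that all features on the $M$ blocks have absolute value at most $W^{-1/2}$. Lemma 5(a) bounds the remaining features, so
$$\|x_l\|_\infty\le1\ \text{ for all }l,\qquad\sum_lW_lx_{l,i}^2\le1\ \text{ for all }i.\tag{4}$$

For a dataset with $n_l$ copies of $z_l$, put
$$\widehat W_l=Wn_l/n,\qquad\widehat U=\sum_l\widehat W_lf(\cdot\,;z_l)=WF_S,\qquad\zeta_{jk}=\widehat W_{j,k,+}-\widehat W_{j,k,-}.$$
Call the dataset *typical* if $|\widehat W_l-W_l|\le n^{-1/3}$ for all $l$.

The examples of Theorem 2 are obtained by multiplying all features by $\sqrt W/2$. By (4), typical datasets then become normalized, and part (c) holds. The iterates of RCD with step size $\eta$ on the rescaled data are $2/\sqrt W$ times the iterates of RCD with step size $\nu$ on $\widehat U$. We study the latter from now on.

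### 6.3 Growth of a Small Imbalance

Put
$$p=2^{mJ}/d,\qquad\theta=\nu/J,\qquad h=p\theta,\qquad s_t=(t-1)h,\qquad T_0=\lceil K/h\rceil .$$
Then $p$ and $h$ are $O(K^{-8})$, and $T_0\le K^{O(1)}$.

**Lemma 7.** *For suitable constants $\delta$, $J$ and $\beta>0$, the following holds for all large $n$. Suppose that the dataset is typical, $\zeta_{11}\ne0$, and $|\zeta_{jk}|\le\beta|\zeta_{11}|$ for $(j,k)\ne(1,1)$. Then $\max_{t\le T_0}\|\mathbf v_t\|>\rho$ with probability at least $1/2$.*

*Proof.* **Step 1: the gradient.** The $k$-th block of $\mathbf g:=J\nabla_{\mathbf v}\widehat U$ is $\sum_jG_{jk}(\langle\mathbf b_j,\mathbf v^k\rangle)\mathbf b_j$, where
$$G_{jk}(r)=J\widehat W_{j,k,+}\phi'(o_j+r)-J\widehat W_{j,k,-}\phi'(o_j-r).$$
We have $G_{jk}(0)=J\zeta_{jk}\phi'(o_j)$, and all difference quotients of $G_{jk}$ lie in $[0,3\pi_j/2]$.

The function $G_{11}$ does not depend on $\mathbf q$. If $\delta\le\alpha_1/4$, its difference quotients on $[-\rho,\rho]$ are at least $\pi_1\alpha_1/2$. Since $1/n\le|\zeta_{11}|\le2n^{-1/3}$, it has a zero $r^*\in(-\rho,\rho)$ with $|r^*|\asymp|\zeta_{11}|$.

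Let $\mathbf u=\mathbf v-(r^*\mathbf e_1,0,\dots,0)$, so that initially $\|\mathbf u_1\|=|r^*|=\Omega(1/n)$. Expand $G_{11}$ around $r^*$ and the other $G_{jk}$ around $0$. By Lemma 5(b),
$$\mathbf g=\widehat H\mathbf u+\boldsymbol\xi .$$
Here $\widehat H$ is block diagonal with blocks $\sum_j\pi_j\widehat D_{jk}\mathbf b_j\mathbf b_j^\top$, where $0\le\widehat D_{jk}\le3/2$. The vector $\boldsymbol\xi$ collects the terms $G_{jk}(0)\mathbf b_j$ with $(j,k)\ne(1,1)$.

Let $\tau$ be the first $t\le T_0$ at which one of the following conditions fails, and let $\tau=T_0$ if none fails:

- (i) $\|\mathbf v_t\|\le\rho$;
- (ii) $|q_{1,t}-s_t|\le K^{-2}$, and $|o_{j,t}-o_j^*(s_t)|\le\rho$ for $j\ge2$;
- (iii) $\|\mathbf u_t\|\ge\sqrt\beta\,\|\mathbf u_1\|$.

For $t<\tau$ we have $\|\boldsymbol\xi\|=O(\beta|r^*|)=O(\sqrt\beta\|\mathbf u_t\|)$. We choose $\beta$ after $\delta$ and $J$, so that $\|\boldsymbol\xi\|\le\delta\|\mathbf u_t\|$. In particular $\|\mathbf g\|\le2\|\mathbf u_t\|$.

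If in addition $s_t$ is regular, every argument of $\phi'$ in the expansion is within $3\rho$ of the appropriate $r_i$. Then $|\widehat D_{jk}-D_j(s_t)|\le2\delta$. With $\mathbf H=I_J\otimes H(s_t)$, this gives
$$\|\mathbf g-\mathbf H\mathbf u_t\|\le3\delta\|\mathbf u_t\|.\tag{5}$$

**Step 2: the offsets follow the schedule.** For $t<\tau$, Lemma 6 and the choice of $R_1$ give
$$R_1^{-1}\partial_{q_1}\widehat U=-1+O(K^{-4}),\qquad R_j^{-1}\partial_{q_j}\widehat U=-(o_j^*)'(s_t)+O(K^{-2})\quad(j\ge2).$$
Indeed, the examples $(j,k,\pm)$ do not involve $q_1$ and contribute $O(1)$ to $\partial_{q_j}\widehat U$. Replacing $W_l$ by $\widehat W_l$ contributes at most $n^{-1/3}K^{O(1)}$.

In one iteration, $q_j$ changes by $-h(d/N)R_j^{-1}\partial_{q_j}\widehat U=O(h)$ with probability $N/d$, and is otherwise unchanged. Its martingale part, stopped at $\tau$, has variance $O(h^2T_0)=O(K^{-7})$. By Doob's inequality, all $M$ martingale parts stay below $K^{-3}$ in absolute value with probability $1-O(1/K)$. On this event, summing the drifts gives
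$$|q_{1,\tau}-s_\tau|=O(K^{-3}),\qquad|o_{j,\tau}-o_j^*(s_\tau)|=O(K^{-1}).$$
Thus (ii) holds at time $\tau$.

**Step 3: one iteration.** Let $t<\tau$. With probability $p$ we have
$$\mathbf u_{t+1}=\mathbf u_t-\theta\langle\mathbf a,\mathbf g\rangle\mathbf a$$
for a uniform $\mathbf a\in\{\pm1\}^{mJ}$. Otherwise $\mathbf u_{t+1}=\mathbf u_t$.

Note that $\theta\|\mathbf a\|^2=\nu m$ and $\theta\mathbf a^\top\widehat H\mathbf a\le3\nu/2\le3/4$. The Sherman–Morrison formula gives $\|(I-\theta\mathbf a\mathbf a^\top\widehat H)^{-1}\|\le1+3m$. For small $\delta$ it follows that
$$C^{-1}\|\mathbf u_t\|\le\|\mathbf u_{t+1}\|\le C\|\mathbf u_t\|.\tag{6}$$

Let $\mathbf P=I_J\otimes P(s_t)$ and $V_t=\mathbf u_t^\top\mathbf P\mathbf u_t$. An update with $\mathbf a$ changes this quadratic form by
$$X=-2\theta\langle\mathbf a,\mathbf g\rangle\langle\mathbf a,\mathbf P\mathbf u_t\rangle+\theta^2\langle\mathbf a,\mathbf g\rangle^2\,\mathbf a^\top\mathbf P\mathbf a .$$
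Independent signs satisfy $\mathbb E\langle\mathbf a,\mathbf c\rangle^4\le3\|\mathbf c\|^4$ for every $\mathbf c$, and
$$\mathbb E\big[\langle\mathbf a,\mathbf g\rangle^2\mathbf a^\top\mathbf P\mathbf a\big]=J\,\mathrm{tr}(P)\|\mathbf g\|^2+2\sum_{i\ne l}\mathbf P_{il}g_ig_l .$$
The last sum is at most $\|P\|\|\mathbf g\|^2$ in absolute value, and $\theta\mathbf a^\top\mathbf P\mathbf a\le C$. Therefore
$$\Big|\mathbb EX-\theta\big(\nu\,\mathrm{tr}(P)\|\mathbf g\|^2-2\mathbf g^\top\mathbf P\mathbf u_t\big)\Big|\le C\theta^2V_t,\qquad\mathbb EX^2\le C\theta^2V_t^2 .$$

Passing from $P(s_t)$ to $P(s_t+h)$ changes the form by a further amount, which is at most $ChV_t$ in absolute value by (6). If $s_t$ is regular, the conditional mean of this amount is within $ChpV_t$ of $h\,\mathbf u_t^\top\dot{\mathbf P}\mathbf u_t$.

Put $Y=V_{t+1}/V_t-1$ and condition on the past. We obtain $|\mathbb EY|\le Ch$ and $\mathbb EY^2\le Ch\theta$. At regular times, (3) and (5) also give
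$$\mathbb EY\ge h\big(\gamma-C(\delta+\theta+p)\big).$$
By (6), $(1+Y)^{-1}\le1-Y+CY^2$. Since $C$ does not depend on $\delta$ or $J$, we can take $\delta$ small and $J$ large to get
$$\mathbb E[V_t/V_{t+1}]\le\begin{cases}e^{-\gamma h/2}&\text{if $s_t$ is regular,}\\ e^{Ch}&\text{otherwise.}\end{cases}\tag{7}$$

**Step 4: many iterations.** Let $\Pi_t$ be the product of the bounds in (7) over the first $t-1$ iterations. At most $C\delta(s_t+1)/h$ of these are not regular. For small $\delta$ we therefore have $\Pi_t\le2e^{-\gamma s_t/4}$.

The process $V_1/(V_t\Pi_t)$, stopped at $\tau$, is a positive supermartingale that starts at $1$. By the maximal inequality, with probability at least $3/4$,
$$V_\tau\ge V_1e^{\gamma s_\tau/4}/8.\tag{8}$$
For small $\beta$, this implies (iii) at time $\tau$.

With probability at least $1/2$, both (8) and the event of Step 2 occur. If (i) also held at time $\tau$, then $\tau=T_0$ and $V_\tau=\Omega(n^{-2}e^{\gamma K/4})$. This tends to infinity, which contradicts (i). Hence $\|\mathbf v_\tau\|>\rho$. ∎

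### 6.4 Completing the Proof

**Part (a).** Round each count $nW_l/W$ down, and give the remaining $K^{O(1)}$ places to one example from $\Psi_1$. The resulting dataset $S$ is typical and has all $\zeta_{jk}=0$. Thus $\mathbf g=0$ whenever $\mathbf v=0$, and $\mathbf v_t=0$ for every $t$.

Form $\widetilde S$ by replacing one copy of $(1,1,-)$ with $(1,1,+)$. Lemma 7 applies to $\widetilde S$. Since the map $\mathbf w\mapsto\mathbf v$ has norm $O(1)$, the first assertion follows. A union bound gives a fixed $T\le T_0$ with $\Pr(\|\widetilde{\mathbf v}_T\|>\rho)\ge1/(2T_0)$, which proves the bound on the expected distance.

Now add to $\mathcal Z$ the $2mJ$ examples with losses $\phi(r_1\pm v_i)$, where $v_i$ ranges over the entries of $\mathbf v$. Before rescaling, their features are bounded by $1$. The sum
$$\sum_i\big(\phi(r_1+v_i)+\phi(r_1-v_i)-2\phi(r_1)\big)$$
is nonnegative by convexity. It is $\Omega(1)$ when $\|\mathbf v\|>\rho$, because $\phi''(r_1)>0$. Hence one of these examples has expected loss difference $\Omega(1/T_0)$.

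**Part (b).** Let $\mu$ give $z_l$ the probability $W_l/W$. By Hoeffding's inequality, $S$ is typical with probability at least $1-e^{-n^{1/4}}$. By the central limit theorem, the variables $\sqrt{n/W}\,\zeta_{jk}$ converge jointly to independent centered Gaussians with variances $\pi_j/J$. The hypotheses of Lemma 7 thus hold with probability $\Omega(1)$.

Let $n_{jk}$ count the examples $(j,k,\pm)$ in $S$. Let $\mathcal E$ be the event that $n_{jk}\ge n\pi_j/(2JW)$ for all $j,k$. It contains all typical datasets. Consequently, for some fixed $T\le T_0$,
$$\mathbb E\big[\|\mathbf v_T\|\mathbf 1_{\mathcal E}\big]=\Omega(1/T_0).\tag{9}$$

Condition on the coordinates $i_t$ and on all of $S$ except the signs $\pm$, and assume $\mathcal E$. Then $\mathbf v_T$ is a function of the numbers of plus signs in the classes $(j,k)$, which are independent binomial variables. Reversing all signs turns $\mathbf v_T$ into $-\mathbf v_T$, so its conditional mean is zero.

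Let $\Delta_{jk}$ be the conditional expected norm of the change in $\mathbf v_T$ when one given sign in class $(j,k)$ is reversed. Integrating out the binomial variables one at a time, Jensen's inequality and Lemma A.2 give
$$\mathbb E\|\mathbf v_T\|\le4\sqrt n\sum_{j,k}\Delta_{jk}.$$
Resampling an example of class $(j,k)$ produces the same class with the opposite sign with probability $\pi_j/(2JW)$. Under the same conditioning, therefore,
$$\frac1n\sum_i\mathbb E\|\mathbf v_T-\mathbf v_T^{(i)}\|\ge\sum_{j,k}\frac{n_{jk}}n\,\frac{\pi_j}{2JW}\,\Delta_{jk}=\Omega\Big(\frac{\mathbb E\|\mathbf v_T\|}{W^2\sqrt n}\Big).$$
Removing the conditioning and using (9) proves part (b).

The dimension, the horizon, the data entries and all factors lost above are at most $K^{O(1)}$. They are therefore at most $B$ for a suitable absolute $c_0$. ∎

## 7 Conclusions

Among linear models with a smooth convex loss, least squares is the only one for which RCD has stability of order $1/n$ at coordinate-wise step sizes. In that case the bound of Wang et al. (2021) holds with an optimal extra factor. For every other loss, however close to quadratic, worst-case stability is as poor as possible up to polylogarithmic factors.

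The construction is a worst-case one. The threshold $n_0(\phi,\eta)$ is very large, and we have not estimated it. We do not know whether the order $n^{-1/2}$ in Theorem 2(b) can be raised, whether part (c) holds without Assumption 2, or whether Remark 3 holds with the initial point $0$.

## References

- I. Amir, R. Livni and N. Srebro. Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization. *NeurIPS*, 2022.
- A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.
- S. Bechtel, C. Mooney and M. Veraar. Counterexamples to maximal regularity for operators in divergence form. *Archiv der Mathematik*, 2024.
- G. Birkhoff. Linear transformations with invariant cones. *American Mathematical Monthly*, 74, 1967.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.
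- S. Fackler. J.-L. Lions' problem concerning maximal regularity of equations governed by non-autonomous forms. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 34, 2017.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.
- Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.
- M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.
- D. Leventhal and A. Lewis. Randomized methods for linear constraints: Convergence rates and conditioning. *Mathematics of Operations Research*, 35, 2010.
- R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.
- Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22, 2012.
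- P. Richtárik and M. Takáč. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Mathematical Programming*, 144, 2014.
- M. Song, L. Zhang, B. Li, N. He, M. Muehlebach and S. Oh. Zeroth-order optimization at the edge of stability. arXiv:2604.14669, 2026.
- S. Vansover-Hager, M. Schliserman, O. Schlisselberg and T. Koren. Mirror descent beyond Euclidean stability: An exponential separation in initialization sensitivity. arXiv:2606.11431, 2026.
- P. Wang, L. Wu and Y. Lei. Stability and generalization for randomized coordinate descent. *IJCAI*, 2021. arXiv:2108.07414.
- L. Wu, R. Hu and Y. Lei. Stability-based generalization analysis of randomized coordinate descent for pairwise learning. *AAAI*, 2025. arXiv:2503.01530.

## Appendix A. Some Lemmas

### A.1 Amplification by Small Changes of Curvature

For a system, let $\Phi(s,s')$ be the matrix that takes $\mathbf v(s')$ to $\mathbf v(s)$ under the flow $\dot{\mathbf v}=-H(s)\mathbf v$.

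**Lemma A.1.** *Let $\epsilon\in(0,1/2]$ and $\kappa>0$. There is a system of period $1$ with $H\succ0$, $D_j>0$ and $|D_j-1|\le2\epsilon$ that has the following properties. One index $*$ has $\pi_*=1$ and $D_*\equiv1$, the other weights sum to $1$, and*
$$\|\Phi(1,s')^\top\mathbf b_*\|>\kappa\quad\text{for all }s'\in[0,1/2].$$

*Proof.* Choose $\ell$ so that $Q:=(1+\epsilon^2)^{(\ell-1)/2}$ satisfies $\epsilon Q>6\kappa$. The indices are $*$ and the points $\omega\in\{\pm1\}^\ell$, each point having weight $2^{-\ell}$. On the cube, define
$$\mathcal R_k(\omega)=\prod_{i\le k}(1+\epsilon\omega_i),\qquad\psi_0=\mathcal R_0=1,\qquad\psi_k=\omega_k\mathcal R_{k-1}\quad(1\le k\le\ell).$$
At $*$, set $\psi_\ell=Q$ and let all the other functions vanish. The $\psi_k$ are orthogonal in $L^2(\pi)$, and $\mathcal R_{\ell-1}$ has norm $Q$.

For a large parameter $\Lambda$, put $\mathbf b_j=(\Lambda^k\psi_k(j))_{k=0}^\ell$. A period begins with an idle stage in which $D\equiv1$. It ends with stages $1,\dots,\ell$, where stage $k$ has length $\Lambda^{1-2k}$. On the cube we set
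$$D_\omega=(1+\epsilon\omega_k)^{-1}\ \text{ in stage }k<\ell,\qquad D_\omega=1+\epsilon\omega_\ell\ \text{ in stage }\ell.$$

Write $c_k=\Lambda^kv_k$, so that the function $r(j)=\langle\mathbf b_j,\mathbf v\rangle$ equals $\sum_kc_k\psi_k$. Within a stage, $\mathbf v$ follows the gradient flow of $E=\frac12\sum_j\pi_jD_jr(j)^2$. As a function of $\mathbf c$, this is a positive definite form that does not depend on $\Lambda$.

Suppose that $\mathbf c$ converges to $\mathbf c^-$ at the start of stage $k$ as $\Lambda\to\infty$. We claim that at the end of the stage it converges to the minimizer $\mathbf c^+$ of $E$ subject to $c_i=c_i^-$ for $i<k$.

Indeed, $\mathbf c$ stays bounded because $E$ decreases. Since $\dot c_i=-\Lambda^{2i}\partial_{c_i}E$, each $c_i$ with $i<k$ moves by $O(1/\Lambda)$. A convex gradient flow satisfies
$$E(\mathbf v(s))\le E(\mathbf v')+\frac{\|\mathbf v(0)-\mathbf v'\|^2}{2s}\quad\text{for every }\mathbf v'.$$
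Obtain $\mathbf v'$ from the starting point of the stage by setting $c_i=c_i^+$ for $i\ge k$. The squared distance is $O(\Lambda^{-2k})$, so the last term is $O(1/\Lambda)$ at the end of the stage. Every limit point is thus feasible and optimal, which proves the claim.

Now start stage $1$ at $\mathbf v=\mathbf e_0$, that is, at $r=\mathcal R_0$. For $k<\ell$ we have $\mathcal R_k=\mathcal R_{k-1}+\epsilon\psi_k$. In stage $k$, the function $D\mathcal R_k=\mathcal R_{k-1}$ is orthogonal to $\psi_k,\dots,\psi_\ell$. By induction, the limit of $r$ after stage $k$ is $\mathcal R_k$.

After the last stage the limit is $\mathcal R_{\ell-1}+c_\ell\psi_\ell$, with the optimality condition $(\epsilon+c_\ell)Q^2+c_\ell Q^2=0$. Hence $r(*)\to-\epsilon Q/2$.

In the idle stage we have $H\mathbf e_0=\mathbf e_0$. Starting from $\mathbf e_0$ at a time $s'\in[0,1/2]$ therefore multiplies the result by a factor of at least $1/e$. Since $\epsilon Q/(2e)>\kappa$, any sufficiently large $\Lambda$ works. ∎

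### A.2 Proof of Lemma 5

Put $\alpha=(\alpha_0+\alpha_1)/2$ and $\epsilon=(\alpha_1-\alpha_0)/(4\alpha)$, so that $\alpha[1-2\epsilon,1+2\epsilon]=[\alpha_0,\alpha_1]$. Apply Lemma A.1 with $\kappa$ defined by $\nu\alpha\epsilon^2\kappa^2=64$. By continuity there is an integer $N_0\ge4$ such that its conclusion holds for $\Phi(s,s')$ whenever $s\in[1-1/N_0,1]$ and $s'\in[0,1/2]$.

**Amplification at all times.** Take $N_0$ copies of this system on orthogonal spaces, and delay copy $a$ by $a/N_0$. Let $H^\circ$ and $\Phi^\circ$ be the direct sums of their matrices, and let $\mathbf b_*^a$ be the distinguished vectors. At each time $s$, one copy $a(s)$ is in the last $1/N_0$ of its period. Hence
$$\|\Phi^\circ(s,s')^\top\mathbf b_*^{a(s)}\|\ge\kappa\quad\text{whenever }\tfrac12\le s-s'\le\tfrac34.\tag{10}$$

Add two new orthonormal directions $\mathbf e_1,\mathbf e_2$. For $\lambda>0$ and a sign $\varsigma$, define a system of period $1/\lambda$ as follows.

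| Index | Weight | Vector | $D(s)$ |
|---|---|---|---|
| $1$ | $1/4$ | $\mathbf e_1$ | $\alpha_1$ |
| $\chi\in\{\pm1\}^{N_0}$ | $2^{-N_0-1}$ | $\frac12\mathbf e_2+\sqrt{2\lambda/\alpha}\sum_a\chi_a\mathbf b_*^a$ | $\alpha(1+\varsigma\epsilon\chi_{a(\lambda s)})$ |
| $j\ne*$ in each copy | $\pi_j/(4N_0)$ | $\sqrt{4N_0\lambda/\alpha}\,\mathbf b_j$ | $\alpha D_j(\lambda s)$ |

The weights sum to $1$. Fix $\lambda$ so small that all vectors have $\ell_1$ norm at most $1$. Since the odd moments of $\chi$ vanish, the matrix of this system is $H=\overline H+\varsigma Z$, where
$$\overline H=\frac{\alpha_1}4\mathbf e_1\mathbf e_1^\top+\frac\alpha8\mathbf e_2\mathbf e_2^\top+\lambda H^\circ(\lambda s),\qquad Z=\epsilon\sqrt{\frac{\alpha\lambda}8}\big(\mathbf e_2\mathbf b^\top+\mathbf b\mathbf e_2^\top\big),$$
with $\mathbf b=\mathbf b_*^{a(\lambda s)}$. We have $\overline H\succ0$, so the vectors span the space. All values of $D$ are positive, so $H\succ0$ as well.

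**Growth of second moments.** Consider the following linear equation on symmetric matrices:
$$\dot\Sigma=-H\Sigma-\Sigma H+\nu\,\mathrm{tr}(H^2\Sigma)I.\tag{11}$$
Averaging its right side over $\varsigma=\pm1$ gives
$$\dot\Sigma=-\overline H\Sigma-\Sigma\overline H+\nu yI,\qquad y=\mathrm{tr}\big((\overline H^2+Z^2)\Sigma\big).\tag{12}$$
If $\overline\Phi$ is the flow of $\overline H$, then
$$\Sigma(s)=\overline\Phi(s,0)\Sigma(0)\overline\Phi(s,0)^\top+\nu\int_0^sy(s')\,\overline\Phi(s,s')\overline\Phi(s,s')^\top ds'.$$
Iterating this formula shows that (12) preserves positive semidefiniteness. If $\Sigma(0)\succeq0$ is nonzero, then $y>0$, so $\Sigma(s)\succ0$ for $s>0$. The same argument applies to (11), also when $\varsigma$ is a step function of time.

Start (12) at $I$. Then $y$ is bounded below by a positive number on $[0,1/\lambda]$. Since $Z^2\succeq(\epsilon^2\alpha\lambda/8)\mathbf b\mathbf b^\top$, inequality (10) gives, for $s\ge1/\lambda$,
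$$y(s)\ge\frac{\nu\epsilon^2\alpha\lambda\kappa^2}8\int_{s-3/(4\lambda)}^{s-1/(2\lambda)}y(s')\,ds'.$$
By the choice of $\kappa$, the right side is twice the mean of $y$ over the interval of integration. Thus $y$ grows exponentially, and the period map of (12) has spectral radius greater than $1$.

Cut each interval of constancy within a period into $2k$ equal parts, and let $\varsigma$ alternate on these parts. By the Lie product formula, the period map $\mathcal T$ of (11) converges to that of (12) as $k\to\infty$. The spectral radius is continuous, so for some $k$ the map $\mathcal T$ has spectral radius $e^{\gamma/\lambda}$ with $\gamma>0$.

**The matrix $P$.** We use the Perron–Frobenius theorem for cones (Birkhoff, 1967). If a linear map in finite dimension preserves a closed pointed convex cone with nonempty interior, then its spectral radius is an eigenvalue with an eigenvector in the cone. Applied to the adjoint of $\mathcal T$, it gives a nonzero $Q_*\succeq0$ with $\mathcal T^*Q_*=e^{\gamma/\lambda}Q_*$.

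Solve the adjoint equation of (11),
$$\dot Q=HQ+QH-\nu\,\mathrm{tr}(Q)H^2,\qquad Q(1/\lambda)=Q_*.$$
Then $\mathrm{tr}(Q\Sigma)$ is constant along solutions of (11), and $Q(0)=e^{\gamma/\lambda}Q_*$. Since (11) sends nonzero positive semidefinite matrices to positive definite ones, $Q(s)\succ0$ for $s<1/\lambda$. In particular $Q_*\succ0$. The function $P(s)=e^{\gamma s}Q(s)$ extends periodically and satisfies (3).

**Reduction to two values.** For $c\in(\alpha_0,\alpha_1)$, let $D_j^c(s)$ be $\alpha_1$ if $D_j(s)>c$, and $\alpha_0$ otherwise. The mean of $D_j^c$ over a uniform $c$ is $D_j$, and only finitely many functions $D_j^c$ occur. Splitting the weight of each index among them leaves $H$ unchanged and gives (a) and (b). ∎

### A.3 Proof of Lemma 6

**General case.** Choose a smooth compactly supported $\psi$ such that $G=\phi''*\psi$ is not constant. Since $G$ is bounded, it is not affine. After translating $\psi$, we have $G''(0)\ne0$. The function
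$$\Theta(s)=\int_{-1}^1(1-|a|)G''(as)\,da=\frac{G(s)+G(-s)-2G(0)}{s^2}$$
is even, continuous, nonzero at $0$, and $O(s^{-2})$. Hence $c:=\int\Theta(b)\cos(\xi b)\,db\ne0$ for some $\xi>0$. Using $G''=\phi'*\psi'''$, we get
$$c\cos(\xi s)=\int\Theta(s-b)\cos(\xi b)\,db=\int\!\!\int_{-1}^1\!\int\phi'\big(a(s-b)-y\big)\psi'''(y)(1-|a|)\cos(\xi b)\,dy\,da\,db.$$

For $|s|\le R^2$, restricting to $|b|\le R^3$ causes an error $O(R^{-3})$. The remaining domain has volume $O(R^3)$, and the integrand is $O(R^3)$-Lipschitz on it. A Riemann sum of mesh $R^{-9}$ therefore adds an error $O(R^{-3})$.

Affine substitutions in $s$ produce each term of $g$. We obtain $R^{O(1)}$ parameters of size at most $R^{O(1)}$ such that
$$\Big|\sum_l\lambda_l\phi'(a_ls-y_l)+g(s)\Big|\le\frac1{2R}\quad\text{for }|s|\le R.$$
Discard the terms with $\lambda_l=0$. Put $\varsigma^{-1}=2R^2(1+\sum_l|\lambda_l|)$, $a_l'=\varsigma\,\mathrm{sign}(\lambda_l)$ and $W_l=|\lambda_l|/\varsigma$. Since $\phi'$ is $1$-Lipschitz, $\partial_q\Psi$ differs from the sum above by at most $1/(2R)$ for $|q|\le R$.

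**Under Assumption 2.** Here $\sigma_-<\sigma_+$. Cover $[-R,R]$ by a grid $s_0<s_1<\cdots$ of mesh $R^{-2}$, and put
$$\lambda_l=\frac{g(s_{l-1})-g(s_l)}{\sigma_+-\sigma_-}=O(R^{-2}).$$
On $[-R,R]$, the step function $\sum_l\lambda_l\sigma_{\mathrm{sign}(s-s_l)}$ equals $-g(s)$ plus a bounded constant, up to an error $O(R^{-2})$. Since one of $\sigma_\pm$ is nonzero, one more term with node $-2R$ or $2R$ removes the constant.

Set $W_l=R^{-6}$, $a_l'=R^6\lambda_l$, $a_l=R^{10}$ and $y_l=R^{10}s_l$. If $|s-s_l|\ge R^{-2}/2$ and $|q|\le R$, then $\phi'(a_ls+a_l'q-y_l)$ is within $O(R^{-8})$ of $\sigma_{\mathrm{sign}(s-s_l)}$. At most one node is closer to $s$, and it contributes an error $O(R^{-2})$. Since $\sum_l|\lambda_l|=O(R)$, the total error is $O(R^{-2})$. Finally, $\sum_lW_l=O(R^{-3})$. ∎

### A.4 A Binomial Inequality

We include a proof of the following standard $L^1$ Poincaré inequality.

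**Lemma A.2.** *Let $X\sim\mathrm{Bin}(k,1/2)$ and $X'\sim\mathrm{Bin}(k-1,1/2)$. Every vector-valued function $G$ satisfies*
$$\mathbb E\|G(X)-\mathbb EG(X)\|\le4\sqrt k\;\mathbb E\|G(X'+1)-G(X')\|.$$

*Proof.* Write $G(X)=G(0)+\sum_i(G(i+1)-G(i))\mathbf 1_{\{X>i\}}$. The left side is then at most
$$2\sum_i\|G(i+1)-G(i)\|\Pr(X\le i)\Pr(X>i).$$
Let $i\ge(k-1)/2$. We have $\Pr(X>i)\le\Pr(X'\ge i)$. By log-concavity, the ratio $\Pr(X'\ge i)/\Pr(X'=i)$ is nonincreasing in $i$. It is therefore at most $1/\max_l\Pr(X'=l)\le2\sqrt k$. For smaller $i$, the symmetric argument applies to $\Pr(X\le i)$. ∎

## Appendix B. Proof of Theorem 1

Let $H$ be the Hessian of $F_{\widetilde S}$, so that $H_{jj}\le1$. Define
$$\|\mathbf u\|_*^2=\|\mathbf u\|^2+\frac\eta{2-\eta}\mathbf u^\top H\mathbf u.$$
Then $\|\mathbf u\|\le\|\mathbf u\|_*$ and $\|\mathbf e_j\|_*\le\Gamma$. For $\mathbf g=H\mathbf u$,
$$\|\mathbf u-\eta g_j\mathbf e_j\|_*^2=\|\mathbf u\|_*^2-2\eta u_jg_j+\eta^2g_j^2\Big(1-\frac{2-\eta H_{jj}}{2-\eta}\Big)\le\|\mathbf u\|_*^2-2\eta u_jg_j .$$
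Since $\sum_ju_jg_j\ge0$, Jensen's inequality gives $\mathbb E_j\|\mathbf u-\eta g_j\mathbf e_j\|_*\le\|\mathbf u\|_*$.

With $j=i_t$, the difference $\mathbf u_t=\mathbf w_t-\widetilde{\mathbf w}_t$ satisfies
$$\mathbf u_{t+1}=\mathbf u_t-\eta(H\mathbf u_t)_j\mathbf e_j-\frac\eta n\big(\nabla_jf(\mathbf w_t;z_i)-\nabla_jf(\mathbf w_t;z_i')\big)\mathbf e_j .$$
The bound follows by applying the triangle inequality in $\|\cdot\|_*$, taking expectations and summing over $t$.

For optimality, let $\widetilde S$ consist of $n-1$ copies of $(\sqrt{n/(n-1)}\,\mathbf 1,0)$ and the example $z_i'=(0,0)$. Then $H=\mathbf 1\mathbf 1^\top$ and $\widetilde{\mathbf w}_t=0$. Let $z_i=(\varsigma\mathbf e_1,1/\varsigma)$ and send $\varsigma\to0$. The gradient of its loss tends to $-\mathbf e_1$, so the bound tends to $\Gamma\eta T/(nd)$.

Fix $T$ and let $d\to\infty$. For each $t\le T$, the event that $i_1,\dots,i_T$ are distinct and $i_t=1$ has probability $(1-o(1))/d$. These events are disjoint, and on the $t$-th one
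$$\|\mathbf w_{T+1}\|^2=\frac{\eta^2}{n^2}\Big(1+\eta^2\sum_{l=0}^{T-t-1}(1-\eta)^{2l}\Big).$$
The bracket tends to $2/(2-\eta)=\Gamma^2$ as $T-t\to\infty$. Letting $T\to\infty$ shows that the ratio of the two sides in Theorem 1 can be arbitrarily close to $1$. ∎

## Appendix C. Proof of Theorem 4

Put $s=\eta T/d$ and define
$$R_0=\|\mathbf w^*\|^2+2\eta F(0),\qquad\overline R=\max_{t\le T}\mathbb E\|\mathbf w_t-\mathbf w^*\|^2,\qquad\Delta_t=\mathbb E[F_S(\mathbf w_t)-F_S(\mathbf w^*)].$$
For $\eta\le1$ we have $\|\mathbf w_{t+1}-\mathbf w_t\|^2\le2\eta(F_S(\mathbf w_t)-F_S(\mathbf w_{t+1}))$. Expanding $\|\mathbf w_{t+1}-\mathbf w^*\|^2$, using convexity and summing gives the standard estimate
$$\mathbb E\|\mathbf w_{t+1}-\mathbf w^*\|^2+\frac{2\eta}d\sum_{k\le t}\Delta_k\le R_0.\tag{13}$$
Since $\Delta_t$ is nonincreasing, $\Delta_T\le R_0/(2s)$.

We use the following contraction inequality for independent signs $\epsilon_i$ (Meir and Zhang, 2003). If $|a_i(\mathbf w)-a_i(\mathbf w')|\le|a_i'(\mathbf w)-a_i'(\mathbf w')|$ for all $i,\mathbf w,\mathbf w'$, then every function $c$ satisfies
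$$\mathbb E\sup_{\mathbf w}\Big[c+\sum_i\epsilon_ia_i\Big]\le\mathbb E\sup_{\mathbf w}\Big[c+\sum_i\epsilon_ia_i'\Big].$$
Together with symmetrization, this yields
$$\mathbb E\sup_{\mathbf w}\Big[F(\mathbf w)-F_S(\mathbf w)-\frac{\|\mathbf w-\mathbf w^*\|^2}{4s}\Big]\le\mathbb E\sup_{\mathbf u}\Big[\frac{2\sup|\phi'|}n\Big\langle\mathbf u,\sum_i\epsilon_ix_i\Big\rangle-\frac{\|\mathbf u\|^2}{4s}\Big]\le\frac{4G_2^2s}n.$$
Hence, for every $t\le T$,
$$\mathbb E[F(\mathbf w_t)-F_S(\mathbf w_t)]\le E:=\frac{\overline R}{4s}+\frac{4G_2^2s}n.$$

Because $\mathbf w^*$ minimizes $F$, it follows that $\Delta_t\ge-E$. Then (13) gives $\overline R\le R_0+2sE$, and so $E\le R_0/(2s)+8G_2^2s/n$. The excess risk is at most $E+\Delta_T\le R_0/s+8G_2^2s/n$, which is the stated bound. ∎
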